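# Locally efficient estimation of the central mean subspace in nearly linear dimension, outside an exceptional set of directions

Claude

*Autonomous unpublished manuscript*

**Summary.** Ma and Zhu (2014) constructed locally efficient estimators of the central mean subspace for a fixed number $p$ of covariates, under smoothness requirements that increase with the structural dimension $d$. We obtain the same limit law for linear contrasts of the index coefficients with $p$ as large as $n$ divided by a power of $\log n$, any fixed $d$, and a link that has only a bounded Hölder continuous gradient. The covariates must have subexponential tails, $d$ of them must have a bounded conditional density given the others, and identification, small ball and error moment conditions are imposed. No sparsity, ellipticity or smoothness of the covariate distribution is needed. The result holds for bounded index matrices outside an exceptional set that depends on neither the link nor the errors. A small Gaussian perturbation of any matrix falls in this set with probability smaller than every power of $1/n$. The working weight is one of polynomially many prespecified functions, multiplied by a Lipschitz function of the index. The estimator is efficient when such weights approximate the inverse variance, and is asymptotically normal in any case.

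*Keywords*: Bias correction; Dimension reduction; Diverging dimension; Estimating equations; Semiparametric efficiency

## 1. Introduction

Dimension reduction is most needed when the covariates are numerous. The central mean subspace (Cook and Li, 2002) is the smallest column space of a $p\times d$ matrix $\beta$ for which $E(Y\mid x)=E(Y\mid\beta^{T}x)$. Ma and Zhu (2014) derived its efficient score. They showed that a working variance model gives an asymptotically normal estimator, which is efficient when that model is correct. Luo *et al.* (2014) and Luo and Cai (2016) developed one-step versions. This theory holds $p$ fixed. In Ma and Zhu (2014), the link and several conditional moments of the covariates must also be smooth to an order exceeding $d/2$.

The results known to us for an unknown link and many covariates rely on sparsity or on the shape of the covariate distribution. Cui *et al.* (2024) treated sparse partially linear single-index models. Eftekhari *et al.* (2021) obtained root-$n$ inference under elliptical designs and raised the question of other designs. Bellec (2022) and Sawaya *et al.* (2024) allowed $p$ to be proportional to $n$ for a single index and Gaussian covariates. For general smooth parametric estimating equations, Lin *et al.* (2024) showed that the plug-in estimator can fail once $p$ reaches $n^{1/2}$, and that the jackknife is valid up to about $n^{2/3}$.

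We show that local efficiency extends to $p\le n/(\log n)^{C}$, with a link that is barely more than once differentiable. The key requirement is that certain weighted densities of $\beta^Tx$ have small Fourier tails. Under the tail, density and small ball conditions of Appendix A.1, this holds for all but an exceptional set of $\beta$, however rough the covariate density and the prespecified weights are. It yields a nearly unbiased estimating function that is analytic in $\beta$, whatever the link. We then solve the estimating equation by a series whose terms can be estimated without bias.

Several ingredients are borrowed.

- That most projections are well behaved is the theme of Diaconis and Freedman (1984) and Hall and Li (1993). We use smoothness of projections in place of their approximate normality or linearity. Our calculation is a Gaussian version of the Fourier argument of Kaufman (1968), stated in the manner of Spielman and Teng (2004).
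- Density weighting through pairs goes back to Powell *et al.* (1989). The flat-top kernel is that of Politis and Romano (1999).
- Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) removed bias by using independent observations in the factors of a Taylor expansion. The latter also treated infinitely differentiable functionals.
- The expansion over trees is classical series inversion.

Section 2 introduces the estimating function. Section 3 gives the estimator and its properties, and Section 4 discusses limitations. The conditions and proofs are in Appendix A.

## 2. Semiparametric formulation and a pairwise estimating function

Write $x=(u^T,v^T)^T$ with $u\in\mathbb R^d$, $v\in\mathbb R^q$ and $q=p-d\ge1$. Following Ma and Zhu (2014), take $\beta=(I_d,\theta^T)^T$, where $\theta$ is a free $q\times d$ matrix. We observe $n$ independent copies of $O=(x,Y)$, where

$$Y=m(z)+\varepsilon,\qquad z=u+\theta^Tv,\qquad E(\varepsilon\mid x)=0. \tag{1}$$

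The law of $O$, including $p$, may change with $n$, whereas $d$ is fixed and known. Matrices of size $q\times d$ are identified with vectors, with inner product $\langle\cdot,\cdot\rangle$ and Euclidean norm $|\cdot|$. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable, $\|\cdot\|_{\rm op}$ for the operator norm and $O'$ for an independent copy of $O$.

For a weight $w(x)$ bounded away from $0$ and $\infty$, let

$$\mu_w(z)=\frac{E\{w(x)v\mid z\}}{E\{w(x)\mid z\}},\qquad G_w=\{v-\mu_w(z)\}\nabla m(z)^T,\qquad S(O;w)=\varepsilon\,w(x)G_w .$$

Define

$$A(w)=E\{w(x)\,{\rm vec}(G_w){\rm vec}(G_w)^T\},\qquad V(w)=A(w)^{-1}{\rm cov}\{S(O;w)\}A(w)^{-1}.$$

Then $V(w)$ is the asymptotic variance in theorems 1–3 of Ma and Zhu (2014). For the true weight $w_0(x)=1/E(\varepsilon^2\mid x)$, they showed that $S(O;w_0)$ is the efficient score, so $V(w_0)=A(w_0)^{-1}$ is the efficiency bound.

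Let $K$ be an even Schwartz function on $\mathbb R^d$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $|\xi|\le1$ and vanishes on $|\xi|\ge2$. Put $K_L(y)=L^dK(Ly)$. Given functions $g:\mathbb R^d\to\mathbb R$ and $\omega:\mathbb R^d\to\mathbb R^d$, consider

$$H(\vartheta;O,O')=w(x)w(x')K_L(y-y')\{Y-g(y)\}(v-v')\,\omega(y)^T, \tag{2}$$

where $y=u+\vartheta^Tv$ and $y'=u'+\vartheta^Tv'$.

Let $f_z$ be the density of $z$, and set $F_0=f_zE(w\mid z)$ and $F_1=f_zE(wv\mid z)$. If convolution with $K_L$ left $F_0$ and $F_1$ unchanged, we would have

$$E\{H(\theta)\mid O\}=w(x)\{Y-g(z)\}\{v-\mu_w(z)\}F_0(z)\omega(z)^T .$$

This has mean zero for all $g$, $\omega$ and $m$. It equals $S(O;w)$ when $g=m$ and $\omega=\nabla m/F_0$. We need only an approximate version, namely

$$\int_{|\xi|>L}\left|E\left\{w(x)\binom{1}{v}\exp(i\xi^Tz)\right\}\right|^2d\xi\le n^{-2}. \tag{3}$$

Inequality (3) involves $\theta$, $w$ and the law of $x$, but not the link or the errors.

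## 3. Locally efficient estimation with many covariates

Fix $C_0\ge1$ and $\alpha\in(0,1]$, and let $L=L_n\ge(\log n)^2$. We use three classes of functions.

- $\mathcal H$ consists of the functions on $\mathbb R^d$ with $|m(0)|\le C_0$, $|\nabla m|\le C_0$ and $|\nabla m(y)-\nabla m(y')|\le C_0|y-y'|^\alpha$.
- $\mathcal W$ is a prespecified family of at most $n^{C_0}$ measurable functions of $x$, with values in $[1/C_0,C_0]$.
- $\mathcal L$ consists of the $L$-Lipschitz functions on $\mathbb R^d$ with values in $[1/C_0,C_0]$.

Working weights have the form $w_1(x)w_2(z)$ with $w_1\in\mathcal W$ and $w_2\in\mathcal L$. This covers a fixed weight, a grid in a parametric family of fixed dimension, and a nonparametric function of the index. Put

$$\gamma=60(d+4)/\alpha,\qquad \Omega=L^{(d+4)/\alpha},\qquad D=\lceil\log n\rceil,\qquad N=\lfloor n/L\rfloor .$$

### 3.1. The estimator

Set aside four preliminary subsamples of size $N$. The other $n_0=n-4N$ observations form the main sample.

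*Step 1*: from the first subsample obtain starting values $\tilde\theta$ and $\tilde m\in\mathcal H$, and put $\tilde z=u+\tilde\theta^Tv$. From the first two subsamples choose $\hat w_1\in\mathcal W$ and $\hat w_2\in\mathcal L$.

*Step 2*: from the third subsample compute $\hat F(y)=N^{-1}\sum_i\hat w_1(x_i)K_L(y-\tilde z_i)$. Put

$$\omega_0=\frac{\hat w_2\nabla\tilde m}{\max(\hat F,1/L)},\qquad \omega=K_\Omega*\omega_0,\qquad g=K_\Omega*\tilde m .$$

Define $H$ by (2) with these functions and $w=\hat w_1$. Let $H_k[\Delta_1,\ldots,\Delta_k]$ be its $k$th derivative at $\tilde\theta$ in the directions $\Delta_1,\ldots,\Delta_k$, divided by $k!$. In particular, $H_0=H(\tilde\theta)$.

*Step 3*: divide the fourth subsample into disjoint pairs. Let $\hat J$ be the average over these pairs of the linear map $H_1$, with $Y$ replaced by $\tilde m(\tilde z)$ after differentiation. Put $M=-\hat J^{-1}$, or $M=0$ if $\hat J$ is singular.

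*Step 4*: form $D$ disjoint blocks in the main sample, each consisting of $n_b=\lfloor n_0/(2D)\rfloor$ disjoint pairs. Let $\hat T_k^{(i)}$ be the average of $MH_k$ over block $i$, with the identity map added when $k=1$.

*Step 5*: for each ordered rooted tree $t$ with $|t|\le D$ vertices, number the vertices in depth-first order. Working from the leaves, give vertex $i$ the value $\hat T_k^{(i)}[y_1,\ldots,y_k]$, where $y_1,\ldots,y_k$ are the values of its $k\ge0$ children. Let $\hat\Delta_t$ be the value at the root.

*Step 6*: with $i$ and $j$ ranging over the main sample, put

$$\hat h_i=\frac1{n_0-1}\sum_{j\ne i}H(\tilde\theta;O_i,O_j),\qquad 
\hat\theta=\tilde\theta+\frac1{n_0}\sum_iM\hat h_i+\sum_{2\le|t|\le D}\hat\Delta_t . \tag{4}$$

For a contrast $a$, put $\hat V_a=n_0^{-1}\sum_i\langle a,M\hat h_i\rangle^2$.

The first two terms of (4) are a Newton step. The tree terms remove its bias: the solution of $\Delta=\Delta+M\,EH(\tilde\theta+\Delta)$ is a sum over trees, and using a different block at each vertex estimates each summand without bias.

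### 3.2. Directions with a small Fourier tail

Write $\hat w(x)=\hat w_1(x)\hat w_2(z)$. Expectations involving $\hat w$ are taken with the preliminary subsamples held fixed.

**Theorem 1.** Suppose that $p\le n/L^{\gamma}$, that conditions 1–5 in Appendix A.1 hold, and that (3) holds for every $w\in\mathcal W$. Then $|\hat\theta-\theta|=O_p\{(p/n)^{1/2}\}$. For every deterministic sequence of contrasts with $|a|=1$,

$$\sqrt n\,\langle a,\hat\theta-\theta\rangle=n_0^{-1/2}\sum_i\langle a,A(\hat w)^{-1}S(O_i;\hat w)\rangle+o_p(1), \tag{5}$$

where the sum is over the main sample. Moreover, $\hat V_a=\langle a,V(\hat w)a\rangle+o_p(1)$ and

$$\sqrt n\,\langle a,\hat\theta-\theta\rangle/\hat V_a^{1/2}\to N(0,1)$$

in distribution.

If $\|\hat w-w_*\|_2=o_p(1)$ for deterministic weights $w_*$ bounded away from $0$ and $\infty$, then $\hat w$ may be replaced by $w_*$ in these statements. When $w_*=w_0$, the estimator is efficient.

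*Remark 1.* Valid inference does not require the estimated weight to converge. Efficiency requires it to be consistent, at no particular rate.

*Remark 2.* Sometimes (3) holds at every $\theta$. Suppose that $u=u^\circ+e$, where $e\sim N(0,cI_d)$ is independent of $(u^\circ,v)$, and that the members of $\mathcal W$ depend only on $v$. The integrand in (3) is then at most $Cp\exp(-c|\xi|^2)$. This includes Gaussian covariates whose covariance eigenvalues are bounded away from $0$ and $\infty$.

### 3.3. The exceptional directions

For a given law of $x$, let $\mathcal E_n$ be the set of $\theta$ for which (3) fails for some $w\in\mathcal W$. Let $\Pi_{\theta_0,\sigma}$ be the law of $\theta_0+\sigma q^{-1/2}Z$, where $Z$ is a $q\times d$ matrix of independent standard normal entries. This perturbs $\theta_0$ by a matrix of norm about $\sigma\sqrt d$.

**Theorem 2.** If the law of $x$ satisfies condition 1, then for every $\theta_0$ and $\sigma>0$,

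$$\Pi_{\theta_0,\sigma}(\mathcal E_n)\le C\,|\mathcal W|\,n^2p^{1/2}\left\{E\exp\left(-\sigma^2L^2|v-v'|^2/q\right)\right\}^{1/2},$$

where $C$ depends only on $C_0$ and $d$.

*Remark 3.* The bound is small as soon as two independent covariate vectors are rarely close, which is condition 7. When $q/\log n\to\infty$, that condition holds in either of the following cases.

- The coordinates of $v$ are independent, with variances bounded below. This follows from the Paley–Zygmund and Hoeffding inequalities, and the coordinates may be discrete.
- The vector $v$ has a density bounded by $C^q$. This follows from the formula for the volume of a ball.

*Remark 4.* The measure $\Pi_{\theta_0,\sigma}$ serves only to describe the size of $\mathcal E_n$. The estimator uses neither $\theta_0$ nor $\sigma$, and all probability statements about it are made at a fixed $\theta$.

### 3.4. Starting values and the complete procedure

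It remains to carry out step 1. Let $\tau=L^\gamma$, and let $[\cdot]$ truncate each coordinate to $[-\tau,\tau]$. Take minimal $\tau^{-1}$-nets of $\{\vartheta:|\vartheta|\le C_0\}$, $\mathcal H$ and $\mathcal L$, the last two in the uniform norm on $[-\tau,\tau]^d$.

On the first subsample, let $(\tilde\theta,\tilde m)$ minimize the average of

$$\{[Y]-\bar m([u+\vartheta^Tv])\}^2$$

over $(\vartheta,\bar m)$ in the first two nets. On the second subsample, let $(\hat w_1,\hat w_2)$ minimize the average of

$$\varsigma^2-2\varsigma\min\left(\{Y-\tilde m(\tilde z)\}^2,\tau\right),\qquad \varsigma=1/\{w_1(x)w_2(\tilde z)\},$$

over $w_1\in\mathcal W$ and $w_2$ in the third net.

**Theorem 3.** Take $L=(\log n)^2$ and use these starting values and weights. Suppose that conditions 1–3, 6 and 7 hold and that

$$p\le n/(\log n)^{2(2d+7)\gamma}.$$

(a) For every $k$, $\Pi_{\theta_0,\sigma}(\mathcal E_n)=O(n^{-k})$, uniformly in $\theta_0$ and in $\sigma\ge1/\log n$.

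(b) If $\theta\notin\mathcal E_n$, all the conclusions of theorem 1 hold.

(c) If $\theta\notin\mathcal E_n$ and $\inf_{w_1\in\mathcal W,\,w_2\in\mathcal L}\|w_1(x)w_2(z)-w_0(x)\|_2\to0$, then the estimator is efficient. In particular, for deterministic contrasts with $|a|=1$,

$$\frac{\sqrt n\,\langle a,\hat\theta-\theta\rangle}{\langle a,A(w_0)^{-1}a\rangle^{1/2}}\to N(0,1)$$

in distribution.

The smoothness of the link affects the admissible dimension only through the power of the logarithm. The link and the error distribution may be chosen after $\theta$, because $\mathcal E_n$ depends on neither.

## 4. Discussion

Our conditions do not contain those of Ma and Zhu (2014). We allow many more covariates and a rougher link, but we assume subexponential tails in place of fourth moments. We prove nothing for $\theta\in\mathcal E_n$, a set that may contain structured matrices such as sparse ones. The working family also does not cover their weight with a second, freely estimated $p$-dimensional index.

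The results are asymptotic. The powers of $\log n$ are large and have not been optimized, and we make no claim about finite sample performance. The least squares starting value in Section 3.4 requires an exhaustive search, although theorem 1 accepts any starting value that satisfies condition 5. We do not know whether the range can be extended to all $p=o(n)$.

## Appendix A

### A.1. List of regularity conditions

No constant below depends on $n$.

*Condition 1.* $\|e^Tx\|_r\le C_0r$ for all unit vectors $e$ and all $r\ge1$. Given $v$, the vector $u$ has a density $f(u\mid v)\le C_0$.

*Condition 2.* $m\in\mathcal H$ and $|\theta|\le C_0$.

*Condition 3.* $1/C_0\le E(\varepsilon^2\mid x)\le C_0$ and $E(\varepsilon^4)\le C_0$.

*Condition 4.* The eigenvalues of $E[{\rm cov}\{v\nabla m(z)^T\mid z\}]$ are bounded away from $0$.

*Condition 5.* $|\tilde\theta-\theta|+\|\tilde m(z)-m(z)\|_2=O_p(L^{-\gamma/2})$.

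*Condition 6.* The eigenvalues of ${\rm cov}(v)$ are at least $1/C_0$. For all $R,\epsilon>0$ there is $c>0$ such that ${\rm pr}\{\inf_{|u|\le R}f(u\mid v)\ge c\}\ge1-\epsilon$. For all $t\in\mathbb R^d$,

$$\int_{|y|\le C_0}\{m(y+t)-m(y)\}^2dy\ge\min(|t|^2,1)/C_0 .$$

*Condition 7.* For some $c>0$ and every $k$, ${\rm pr}(|v-v'|^2\le cq)=O(n^{-k})$.

Condition 6 is an identification condition. It is used only to verify conditions 4 and 5.

### A.2. Preliminary bounds

In Appendices A.2–A.4 we assume the hypotheses of theorem 1. Put

$$\Lambda=\Omega^2,\qquad \zeta=\Lambda^{-14},\qquad \Delta_*=\theta-\tilde\theta .$$

Then $\Omega\ge L^5$ and $p\le n\Lambda^{-30}$. With probability tending to $1$,

$$|\Delta_*|+\|\tilde m(z)-m(z)\|_2\le\zeta .$$

All bounds hold for large $n$, on events determined by the preliminary subsamples whose probability tends to $1$. The letter $b$ denotes a $q\times d$ matrix with $|b|=1$, and the bounds are uniform in $b$. Functions on $\mathbb R^d$ that appear inside $\|\cdot\|_r$ are evaluated at $z$.

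Define $F_0$ and $F_1$ with $w=\hat w_1$, and put $e_j=K_L*F_j-F_j$. Condition 1 gives $f_z\le C_0$, $F_0\le C$ and $|b^TF_1|\le C$. By (3) and Plancherel's identity,

$$\|e_0\|_2+\|e_1\|_2\le C/n,\qquad |e_0|\le C. \tag{6}$$

**Lemma 1.** We have $|\omega|\le CL$, $|\nabla g|\le C$, $|g-\tilde m|\le C$ and

$$\|m-g\|_2\le C\Omega^{-1-\alpha},\qquad L\|m-g\|_4\to0,\qquad \|\nabla g-\nabla m\|_4\to0,\qquad \|F_0\omega-\hat w_2\nabla m\|_4\to0 .$$

*Proof.* Since $K$ has integral $1$ and first moments $0$,

$$|g-\tilde m|\le C\Omega^{-1-\alpha},\qquad |\nabla g-\nabla\tilde m|\le C\Omega^{-\alpha}.$$

This gives the bound on $\|m-g\|_2$. Both $m$ and $g$ grow at most linearly, so

$$\|m-g\|_4\le\|m-g\|_2^{1/3}\|m-g\|_8^{2/3}\le C\Omega^{-1/3}=o(1/L).$$

We next show that $\|\nabla\tilde m-\nabla m\|_4\to0$. The class $\mathcal H$ is compact for locally uniform convergence of functions and gradients, and the densities $f_z$ are bounded and tight. Every subsequence therefore has a further subsequence along which $\tilde m-m$ converges to a $C^1$ function $\phi$, and $f_z$ converges weak-* to a density $f_\infty$. As $\int\phi^2f_\infty=0$, the function $\phi$ vanishes almost everywhere on $\{f_\infty>0\}$. So does $\nabla\phi$, because a gradient vanishes almost everywhere on a level set. The claim follows from tightness and boundedness of the gradients.

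The function $\hat F$ has Lipschitz constant at most $CL^{d+1}$. Hence $\omega_0$ is bounded by $CL$ and has $\alpha$-Hölder constant at most $CL^{d+3}$. It follows that $|\omega|\le CL$ and $|\omega-\omega_0|\le CL^{d+3}\Omega^{-\alpha}=C/L$.

At each point, the mean of $\hat F$ is within $CL^{d+1}\zeta$ of $K_L*F_0$, and its variance is at most $CL^{2d}/N$. With (6), this gives $\|\hat F-F_0\|_2\le1/\Lambda$ with probability tending to $1$. Consequently $F_0\omega_0$ differs from $\hat w_2\nabla\tilde m\min(1,LF_0)$ by at most $C\min(L,L^2|\hat F-F_0|)$. The fourth moment of this bound is at most $CL^6\Lambda^{-2}\to0$.

Finally, $F_0\ge f_z/C_0$, so for every $R$,

$${\rm pr}\{LF_0(z)<1\}\le{\rm pr}(|z|>R)+CR^d/L .$$

This probability therefore tends to $0$, which proves the last assertion. ∎

**Lemma 2.** For every $k\ge0$,

$$\|\langle b,H_k[\Delta_1,\ldots,\Delta_k]\rangle\|_2\le(C\Omega)^{k+1}\prod_{i}|\Delta_i|, \tag{7}$$

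where $C$ does not depend on $k$. For $|\Delta|\le1/(2\Lambda)$, we have $H(\tilde\theta+\Delta)=\sum_kH_k[\Delta,\ldots,\Delta]$ in $L^2$.

*Proof.* Bernstein's inequality states that a bounded function with spectrum in $\{|\xi|\le R\}$ has unit directional derivatives bounded by $R$ times its supremum. Apply it repeatedly to $K_L$, $\omega$ and $\nabla g$. Leibniz's rule gives

$$k!\,|\langle b,H_k[\Delta_1,\ldots,\Delta_k]\rangle|\le CL^{d+1}(6\Omega)^k\{1+|Y-g(\tilde z)|\}\,|b^T(v-v')|\prod_i(|\Delta_i^Tv|+|\Delta_i^Tv'|). \tag{8}$$

Here $\|Y-g(\tilde z)\|_4\le C$. By Hölder's inequality and condition 1, the product of the last $k+1$ factors has $L^4$ norm at most $\{C(k+1)\}^{k+1}\prod_i|\Delta_i|$. Since $(k+1)^{k+1}/k!\le(2e)^{k+1}$ and $L^{d+1}\le\Omega$, inequality (7) follows.

The same derivative bounds show that the Taylor series converges to $H$ at each observation. By (7), it also converges in $L^2$. ∎

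In particular, the right-hand side of (7) is at most $\Lambda^{k+1}\prod_i|\Delta_i|$, even after multiplication by a fixed constant. Summing the series gives

$$\|\langle b,H(\theta)-H(\tilde\theta)\rangle\|_2\le2\Lambda^2\zeta,\qquad \left\|E\frac{\partial H}{\partial\vartheta}(\theta)-EH_1\right\|_{\rm op}\le C\Lambda^3\zeta. \tag{9}$$

### A.3. The estimating equation and its solution

Write $A=A(\hat w)$ and $S=S(O;\hat w)$. By conditions 1–4, the eigenvalues of $A$ and ${\rm cov}(S)$ are bounded away from $0$ and $\infty$. Let $h_1(O)=E\{H(\theta)\mid O\}$ and $h_2(O')=E\{H(\theta)\mid O'\}$.

**Lemma 3.**

(a) $|EH(\theta)|\le CL/n$.

(b) $\|\langle b,h_1-S\rangle\|_2+\|\langle b,h_2\rangle\|_2\to0$.

(c) $\|\hat J-EH_1\|_{\rm op}\le C\Lambda^{-13}$ and $\|M-A^{-1}\|_{\rm op}\to0$.

*Proof.* Let $\mu=F_1/F_0$. This equals $\mu_{\hat w}$, because the factor $\hat w_2(z)$ cancels. We have $h_1=\{Y-g(z)\}Q$, where

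$$Q=\hat w_1(x)\{v\,(K_L*F_0)-K_L*F_1\}\omega^T=\hat w_1(x)(v-\mu)F_0\omega^T+\hat w_1(x)(ve_0-e_1)\omega^T. \tag{10}$$

The first term on the right has conditional mean zero given $z$. Thus $EH(\theta)=E\{(m-g)\hat w_1(ve_0-e_1)\omega^T\}$. Part (a) follows from (6), lemma 1 and Hölder's inequality.

Put $Q_0=\hat wG_{\hat w}$, so that $S=\varepsilon Q_0$. By (6), (10) and lemma 1,

$$\|\langle b,Q-Q_0\rangle\|_2\le C\|F_0\omega-\hat w_2\nabla m\|_4+CLn^{-1/2}\to0. \tag{11}$$

Now $h_1-S=\varepsilon(Q-Q_0)+(m-g)Q$ and $|\langle b,Q\rangle|\le CL(1+|b^Tv|)$. Condition 3, (11) and lemma 1 give the first half of part (b). For the second half, integrating out $\varepsilon$ gives

$$\|\langle b,h_2\rangle\|_2\le CL^{d+1}\|m-g\|_2\to0 .$$

For part (c), differentiate (2) at $\theta$ in a unit direction $\Delta$ and take the inner product with $b$. The terms in which the derivative falls on $K_L$ or $\omega$ have expectation at most

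$$CL^{d+1}\Omega\|m-g\|_2\le CL^{-3}$$

in absolute value. The remaining term has expectation $-E\{\langle b,Q\rangle\langle\Delta,v\nabla g^T\rangle\}$. By (11) and lemma 1, this is

$$-E\{\langle b,Q_0\rangle\langle\Delta,v\nabla m^T\rangle\}+o(1)=-\langle b,A\Delta\rangle+o(1),$$

where we used $E(Q_0\mid z)=0$. By (9), $\|EH_1+A\|_{\rm op}\to0$.

Replacing $Y$ by $\tilde m(\tilde z)$ changes $EH_1$ by at most $\Lambda\|m(z)-\tilde m(\tilde z)\|_2\le C\Lambda\zeta$ in operator norm. Each summand $X_i$ of $\hat J$ satisfies

$$|\langle b,X_i\Delta\rangle|\le\Lambda|b^T(v-v')|(|\Delta^Tv|+|\Delta^Tv'|).$$

Hence $EX_iX_i^T$ and $EX_i^TX_i$ have operator norms at most $C\Lambda^2p$. Condition 1 with $r$ of order $\log n$ also gives $E\max_i\|X_i\|_{\rm op}^2\le C\Lambda^2p^2\log^4n$.

We use the following inequality of Tropp (2016). For independent centred $r\times r$ random matrices $W_i$,

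$$E\Big\|\sum_iW_i\Big\|_{\rm op}\le C\{\nu\log(2r)\}^{1/2}+C\log(2r)\Big(E\max_i\|W_i\|_{\rm op}^2\Big)^{1/2},$$

where $\nu$ is the larger of the operator norms of $\sum_iEW_iW_i^T$ and $\sum_iEW_i^TW_i$. It gives

$$\|\hat J-E\hat J\|_{\rm op}=O_p\left[\Lambda\left\{(p\log n/N)^{1/2}+p\log^3n/N\right\}\right]=o_p(\Lambda^{-13}).$$

Part (c) follows. ∎

**Lemma 4.** Conditionally on the preliminary subsamples,

$$\Big|M\,EH(\tilde\theta)+\sum_{2\le|t|\le D}E\hat\Delta_t-\Delta_*\Big|\le CL/n,\qquad {\rm var}\Big\langle b,\sum_{2\le|t|\le D}\hat\Delta_t\Big\rangle\le\frac{CL}{n\Lambda^2}.$$

*Proof.* Let $T_k=E\hat T_k^{(i)}$, and put

$$\eta=\Lambda^{-10},\qquad c_0=c_1=\eta,\qquad c_k=\Lambda^{2k}\quad(k\ge2).$$

By (9) and lemma 3,

$$|T_0|=|M\,EH(\tilde\theta)|\le C\Lambda^{-12},\qquad \|T_1\|_{\rm op}=\|M(EH_1-\hat J)\|_{\rm op}\le C\Lambda^{-13}.$$

For $k\ge2$, the multilinear map $T_k$ has norm at most $\Lambda^{k+1}$. For fixed arguments and every $k$, lemma 2 gives

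$$\|\langle b,(\hat T_k^{(i)}-T_k)[\Delta_1,\ldots,\Delta_k]\rangle\|_2\le\frac{\Lambda^{k+1}}{\sqrt{n_b}}\prod_j|\Delta_j|\le\frac{\Lambda^2c_k}{\eta\sqrt{n_b}}\prod_j|\Delta_j|. \tag{12}$$

Sum the square of the first inequality over an orthonormal basis of $b$. Since $n_b\ge n/L$, we have $(qd/n_b)^{1/2}\le CL^{1/2}\Lambda^{-15}$. Combining this with the bounds on $T_k$ yields

$$\|\hat T_k^{(i)}[\Delta_1,\ldots,\Delta_k]\|_2\le c_k\prod_j|\Delta_j|. \tag{13}$$

*Bounds for one tree.* Let $c(t)$ be the product of $c_k$ over the vertices of $t$, where $k$ is the number of children of the vertex. Suppose that $|t|=j$. The numbers of children sum to $j-1$. There are more leaves than vertices with two or more children, so at least $(j+1)/2$ vertices have at most one child. Therefore

$$c(t)\le\eta^{(j+1)/2}\Lambda^{2(j-1)}=\eta\Lambda^{-3(j-1)}. \tag{14}$$

There are at most $4^{j-1}$ ordered rooted trees with $j$ vertices.

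For a tree of any size, define $\Delta_t$ as in step 5 but with $T_k$ at every vertex. Then $|\Delta_t|\le c(t)$. When $|t|\le D$, distinct vertices use independent blocks. Multilinearity and (13) then give $E\hat\Delta_t=\Delta_t$ and $\|\hat\Delta_t\|_2\le c(t)$.

We also claim that

$$\{{\rm var}\langle b,\hat\Delta_t\rangle\}^{1/2}\le\frac{|t|\Lambda^2c(t)}{\eta\sqrt{n_b}}. \tag{15}$$

Let $y_1,\ldots,y_k$ be the values of the children of the root. They are mutually independent and independent of the root's block. Write

$$\hat\Delta_t-\Delta_t=(\hat T_k^{(1)}-T_k)[y_1,\ldots,y_k]+\sum_{i=1}^kT_k[Ey_1,\ldots,Ey_{i-1},y_i-Ey_i,y_{i+1},\ldots,y_k].$$

By (12), the first term contributes at most $\Lambda^2c(t)/(\eta\sqrt{n_b})$. Consider the $i$th summand, conditionally on the other children. Its inner product with $b$ is a linear functional of $y_i-Ey_i$, whose norm is at most $c_k$ times the product of the norms of the other arguments. Induction on $|t|$ now proves (15).

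*The variance.* By (14), (15) and the triangle inequality, the standard deviation of the sum over trees is at most

$$\frac{\Lambda^2}{\sqrt{n_b}}\sum_{j\ge2}j(4\Lambda^{-3})^{j-1}\le\frac{C}{\Lambda}\left(\frac Ln\right)^{1/2}.$$

*The mean.* By (14), the sum $\Delta^\circ=\sum_t\Delta_t$ over all trees converges absolutely, and $|\Delta^\circ|\le2\eta$. Grouping the trees by the number of children of the root shows that $\Delta^\circ$ is a fixed point of

$$T(\Delta)=\sum_{k\ge0}T_k[\Delta,\ldots,\Delta]=\Delta+M\,EH(\tilde\theta+\Delta).$$

On the ball of radius $2\eta$, this map has Lipschitz constant at most

$$\eta+\sum_{k\ge2}k\Lambda^{2k}(2\eta)^{k-1}\le\tfrac12 .$$

The ball contains $\Delta_*$, and $|T(\Delta_*)-\Delta_*|\le CL/n$ by lemma 3(a). Hence $|\Delta^\circ-\Delta_*|\le CL/n$. The trees with more than $D$ vertices contribute at most $(4\Lambda^{-3})^D\le1/n$ to $\Delta^\circ$. The tree with one vertex contributes $T_0=M\,EH(\tilde\theta)$. This proves the first assertion. ∎

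### A.4. Proof of theorem 1

Let $\mathbb U_n$ denote averaging over ordered pairs of distinct observations in the main sample. By (4) and lemma 4,

$$\hat\theta-\theta=M(\mathbb U_n-E)H(\tilde\theta)+r_n,\qquad \sup_bE\langle b,r_n\rangle^2=o(1/n).$$

The variance of $\mathbb U_n$ applied to a scalar function is at most $C/n$ times the second moment of that function. By (9), replacing $H(\tilde\theta)$ by $H(\theta)$ therefore adds a remainder of the same order.

In the Hoeffding decomposition of $(\mathbb U_n-E)H(\theta)$, the degenerate part has variance at most $C\Lambda^2/n^2=o(1/n)$ in every direction. The linear part is the centred average of $h_1+h_2$. Lemma 3 now gives

$$\sup_bE\Big\langle b,\hat\theta-\theta-\frac1{n_0}\sum_iA^{-1}S(O_i;\hat w)\Big\rangle^2=o(1/n). \tag{16}$$

This proves (5), since $n_0/n\to1$. Summing (16) over an orthonormal basis gives the rate for $|\hat\theta-\theta|$.

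Given the preliminary subsamples, the summands in (5) are independent and identically distributed with mean zero. Their variance $\langle a,V(\hat w)a\rangle$ is bounded away from $0$ and $\infty$, and their third absolute moments are bounded by conditions 1–3. Lyapunov's theorem gives asymptotic normality.

By (7), (9) and lemma 3(b),

$$E\langle b,\hat h_i-S(O_i;\hat w)\rangle^2\le C\Lambda^2/n+C\Lambda^4\zeta^2+o(1)\to0 .$$

Lemma 3(c) and the law of large numbers then give $\hat V_a=\langle a,V(\hat w)a\rangle+o_p(1)$.

Finally, suppose that $\|\hat w-w_*\|_2=o_p(1)$. The weights are bounded, so this convergence holds in every $L^r$ with $r<\infty$. Also

$$\mu_{\hat w}-\mu_{w_*}=\frac{E\{(\hat w-w_*)(v-\mu_{w_*})\mid z\}}{E(\hat w\mid z)}.$$

Hölder's inequality shows that $\|A(\hat w)-A(w_*)\|_{\rm op}$ and $\sup_b\|\langle b,S(O;\hat w)-S(O;w_*)\rangle\|_2$ are $o_p(1)$. Both scores have mean zero, so $\hat w$ may be replaced by $w_*$. For $w_*=w_0$, the summand in (5) is the efficient influence function. ∎

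### A.5. Proof of theorem 2

Fix $w\in\mathcal W$ and put

$$\phi(v,\xi)=\int w(u,v)f(u\mid v)\exp(i\xi^Tu)\,du .$$

Plancherel's identity and condition 1 give $\int|\phi(v,\xi)|^2d\xi\le C$ for every $v$. The integrand in (3) equals

$$E\left[(1+v^Tv')\,\phi(v,\xi)\overline{\phi(v',\xi)}\exp\{i\xi^T\theta^T(v-v')\}\right].$$

Under $\Pi_{\theta_0,\sigma}$, the average of the last factor has modulus $\exp\{-\sigma^2|\xi|^2|v-v'|^2/(2q)\}$. Integrate over $|\xi|>L$ and apply the Cauchy–Schwarz inequality in $\xi$. The average of the left-hand side of (3) is then at most

$$CE\left[|1+v^Tv'|\exp\{-\sigma^2L^2|v-v'|^2/(2q)\}\right]\le Cp^{1/2}\{E\exp(-\sigma^2L^2|v-v'|^2/q)\}^{1/2},$$

because $E(1+v^Tv')^2\le Cp$. Markov's inequality and a union bound over $\mathcal W$ complete the proof. ∎

### A.6. Proof of theorem 3

For part (a), the expectation in theorem 2 is at most

$${\rm pr}(|v-v'|^2\le cq)+\exp\{-c(\log n)^2\}.$$

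By condition 7, this is smaller than every power of $1/n$. For part (b), we verify conditions 4 and 5 at every $\theta$ with $|\theta|\le C_0$.

*Identification.* By the Paley–Zygmund inequality, there is $\kappa>0$ such that ${\rm pr}\{|B^T(v-v')|\ge\kappa|B|\}\ge\kappa$ for every $B$ with $q$ rows and at most $d$ columns. Fix $\vartheta$ with $|\vartheta|\le C_0$, and let

$$\mathcal V=\Big\{v:\ |\theta^Tv|\le R,\ |\vartheta^Tv|\le R,\ \inf_{|u|\le C_0+3R}f(u\mid v)\ge c\Big\}.$$

Conditions 1 and 6 allow us to choose $R$ and $c$, independently of $n$ and $\vartheta$, so that ${\rm pr}(v\notin\mathcal V)\le\kappa/4$. Then

$${\rm pr}\{v,v'\in\mathcal V,\ |B^T(v-v')|\ge\kappa|B|\}\ge\kappa/2. \tag{17}$$

Put $\Delta=\theta-\vartheta$. For $\bar m\in\mathcal H$, let $\Phi(u,v)=m(u+\theta^Tv)-\bar m(u+\vartheta^Tv)$. Then

$$m(y)-m\{y+\Delta^T(v'-v)\}=\Phi(y-\theta^Tv,v)-\Phi(y-\Delta^Tv-\vartheta^Tv',v').$$

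Square this identity, integrate over $|y|\le C_0$ and average over $v,v'\in\mathcal V$. The right-hand side gives at most $4\|\Phi\|_2^2/c$. Condition 6, (17) and $|\Delta|\le2C_0$ bound the left-hand side from below, so

$$|\theta-\vartheta|\le C\|m(z)-\bar m(u+\vartheta^Tv)\|_2. \tag{18}$$

*Condition 4.* Take $\vartheta=\theta$ in $\mathcal V$, and now let $\Phi(u,v)=\nabla m(z)^Tb^Tv-\psi(z)$ for an arbitrary square integrable $\psi(z)$. Then

$$\Phi(y-\theta^Tv,v)-\Phi(y-\theta^Tv',v')=\{b\nabla m(y)\}^T(v-v').$$

The same integration, with (17) applied to $B=b\nabla m(y)$, gives

$$C\|\Phi\|_2^2\ge\int_{|y|\le C_0}|b\nabla m(y)|^2dy .$$

Letting $t\to0$ in condition 6 shows that $\int_{|y|\le C_0}\nabla m\nabla m^Tdy\ge I_d/C_0$. Minimizing over $\psi$ proves condition 4.

*Condition 5.* By the usual covering bounds for Euclidean balls and Lipschitz classes, the three nets have log-cardinalities at most $Cp\log\tau$, $C\tau^{2d}$ and $C(L\tau^2)^d$. The first criterion in Section 3.4 is bounded by $C\tau^2$. By Hoeffding's inequality and a union bound, its sample average differs from its expectation by

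$$O_p\left[\tau^2\{(p\log\tau+\tau^{2d})/N\}^{1/2}\right]=O_p(1/\tau)$$

uniformly over the nets, because $p\tau^{2d+7}\le n$.

Bounded fourth moments imply that removing the truncations changes the expected criterion by $O(1/\tau)$. Some pair in the nets has a regression function within $O(1/\tau)$ of $m(z)$ in $L^2$. Therefore

$$\|\tilde m(\tilde z)-m(z)\|_2^2=O_p(1/\tau).$$

Condition 5 follows from (18) and the Lipschitz property of $\tilde m$. Theorem 1 now gives part (b).

*The weight.* The second criterion in Section 3.4 is bounded by $C\tau$. Its sample average is therefore uniformly within

$$O_p\left[\tau\{(\log n+L^d\tau^{2d})/N\}^{1/2}\right]=o_p(1)$$

of its expectation. That expectation equals

$$\|\varsigma-1/w_0\|_2^2-\|1/w_0\|_2^2+O_p(1/\tau),$$

uniformly over the candidates. Replacing $\tilde z$ by $z$ changes each $\varsigma$ by $O_p(L\tau^{-1/2})=o_p(1)$ in $L^2$. Under the hypothesis of part (c), some candidate has $\|\varsigma-1/w_0\|_2=o_p(1)$, and hence so does the minimizer. Thus $\|\hat w-w_0\|_2=o_p(1)$, and theorem 1 gives part (c). ∎
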